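\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Var}{\operatorname{Var}}

\title{Contagion and Periodic Deadlines in Mean-Variance Stopping:\\ the Other Sign of the Quadratic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a decision to stop spreads in the entropy-regularized mean-variance stopping game of Dong and Zheng. Let $f$ be the payoff, $g$ its equilibrium mean, $V$ the equilibrium value, $\gamma$ the risk aversion and $\lambda$ the entropy weight. Stopping is triggered by the sign of $V+\frac\gamma2(f-g)^2-f$. We show that its spread is governed by $V-\frac\gamma2(f-g)^2-f$. For nondegenerate diffusions with bounded Lipschitz coefficients and smooth payoffs with bounded derivatives, almost certain stopping travels through the region where the latter is negative, at a speed exponential in $1/\lambda$. Suppose also that the drift of the payoff dominates its local variance, and that the trigger is first reached transversally. Then the limit $\lambda\to0$ has a deadline, at which the agent stops on a whole connected component of that region. Backward induction with a vanishing time step obeys the same rule with a different trigger. In dimension one, when the component contains an asymptotically homogeneous half-line, we find the exact exponential distance reached. For time-homogeneous, spatially periodic data, if the component is the whole space, the limit stops only at equally spaced dates. This happens for Brownian motion with a suitable periodic drift.
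\end{abstract}

\section{Introduction}

Consider an agent who observes a diffusion $X$ up to a horizon $T$ and evaluates a stopping time $\tau$ by the mean-variance (MV) criterion
\[
\E[f(X_\tau)]-\frac\gamma2\Var[f(X_\tau)].
\]
For $\gamma=0$ the problem is local. With bounded coefficients, changing the dynamics far from the initial state changes the value by at most a Gaussian tail. For $\gamma>0$ the problem is time-inconsistent. Following Strotz \cite{strotz} and Bj\"ork et al.\ \cite{bjork}, one then looks for an equilibrium among the agent's successive selves. Each self responds to the selves at neighbouring states, so information could travel much farther than the diffusion does.

Christensen and Lindensj\"o \cite{cl1} introduce mixed equilibria for such problems and treat MV stopping of a geometric Brownian motion. Bayraktar et al.\ \cite{bzz} and Christensen and Lindensj\"o \cite{cl2} study discrete time, the latter with attention to stability under myopic adjustment. Dong and Zheng \cite{dz}, building on \cite{dong}, reward the stopping intensity by an entropy with weight $\lambda$. They obtain an extended HJB system for the value $V$ and the mean reward $g$, and solve it for short horizons. Letting $\lambda\to0$ formally, they arrive at the constraint
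\begin{equation}\label{plus}
\Phi:=V+\frac\gamma2(f-g)^2-f\ge0 .
\end{equation}

Rigorous limits have since been obtained for related problems. Wang et al.\ \cite{wyzz} remove the entropy in drift control problems with initial-time dependence. Luo and Yu \cite{ly} prove local $W^{2,1}_p$ convergence of a penalized stopping equation under a priori growth and convergence hypotheses. Their link to the penalized game requires a concavity that the MV criterion lacks. For non-exponential discounting, Bayraktar et al.\ \cite{bwz} show that the optimal equilibrium value can be discontinuous in the data. To our knowledge, the following question has not been considered.

\medskip
\noindent\emph{If the constraint \eqref{plus} becomes active at a single state, at which other states does the agent stop as a result?}
\medskip

The answer is given by the same expression with the opposite sign,
\begin{equation}\label{minus}
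\Psi:=V-\frac\gamma2(f-g)^2-f .
\end{equation}
To see why, ignore the entropy and let the agent continue with probability $q$ and stop at once otherwise. The MV value of this lottery is
\[
f+q\Psi+\frac\gamma2q^2(f-g)^2 .
\]
Its slope is $\Phi$ at $q=1$ and $\Psi$ at $q=0$. Hence, where $\Psi<0<\Phi$, an agent who expects to continue wants to continue, and an agent who expects to be stopped soon wants to stop. Near the edge of a stopping region the second expectation is correct, and so the edge advances.

We prove four results. Throughout, the coefficients are bounded, Lipschitz and nondegenerate, and $f$ is $C^3$ with bounded derivatives.
\begin{enumerate}
\item In any dimension, almost certain stopping propagates backward in time through $\{\Psi<0\}$ at a speed of at least $e^{c/\lambda}$ (Theorem \ref{thm:contagion}).
\item Assume that the drift of $f(X)$ exceeds $\gamma/2$ times its local variance, uniformly. Let $t^*$ be the last time at which holding until $T$ reaches the boundary of \eqref{plus}, and let the contact be transversal. In the limit $\lambda\to0$, the agent stops at time $t^*$ on the entire component of $\{\Psi<0\}$ that contains the contact point. Regions without contact that are enclosed by $\{\Psi>0\}$ are unaffected (Theorem \ref{thm:deadline}). Backward induction has the same property, with $V-f$ as the trigger (Theorem \ref{thm:discrete}).
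\item If, in addition, the data are time-homogeneous and spatially periodic and the component is the whole space, we identify the limit on every horizon. The agent stops at the next of the dates $T,T-L,T-2L,\dots$, whatever the state (Theorem \ref{thm:periodic}).
\item In the setting of the second result, let the dimension be one. If the component contains a half-line along which $g-f$ converges, $\Psi\to-\zeta<0$ and $\Phi$ has a positive limit, then the contagion reaches the distance $\exp((\zeta+o(1))/2\lambda)$ and no farther (Theorem \ref{thm:range}).
\end{enumerate}
Theorem \ref{thm:example} realizes these situations with $f(x)=x$ and a Brownian motion with drift. For a constant drift, the agent holds until $T$. Raising the drift on one bounded interval, however remote, makes the agent stop by time $T-L$ in the limit.

The method comes from reading the extended HJB system as a combustion model, with $-\Phi$ as temperature, $\frac\gamma2(f-g)^2$ as fuel and $1/\lambda$ as activation energy. Thermal runaway is classical in that field, see Dold \cite{dold}, and Monneau and Weiss \cite{mw} obtain a limit with hysteresis for solid combustion. Our system has no comparison principle. We show instead that the survival probability is a subsolution of a scalar ignition equation, and use barriers of the kind familiar from Aronson and Weinberger \cite{aw}. The exact exponent needs a further iteration over exponentially small time scales. We take the word contagion from network games \cite{morris}. Cyclic behaviour of sophisticated agents is known in deterministic discrete-time models of present bias \cite{or}.

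The paper is organized as follows. Section 2 states the model and the basic estimates. Section 3 proves contagion for fixed $\lambda$, and Section 4 treats the limit. Section 5 discusses an example, discrete time and general criteria. Section 6 concludes. The appendices contain the proofs of Theorem \ref{thm:range} and Lemma \ref{lem:key}.

\section{Mean Variance Stopping and its Regularized System}

The state $X$ takes values in $\R^d$ and solves $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$. We write $\mathcal L$ for its generator and $\A=\partial_t+\mathcal L$. We fix $\gamma>0$ and take $\lambda\in(0,1]$.

\begin{assumption}\label{ass}
The functions $b$ and $\sigma$ are bounded and Lipschitz in $(t,x)$, and $\sigma\sigma^T\ge cI$ for some $c>0$. The payoff $f$ is $C^3$, with bounded derivatives of orders one, two and three.
\end{assumption}

This assumption is in force throughout. The constants $C,c$ never depend on $\lambda$. We often use the standard bound
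\begin{equation}\label{exit}
P_{t,x}\Big(\sup_{t\le v\le t+\delta}|X_v-x|\ge r\Big)\le C_k(\delta/r^2)^k,\qquad \delta\le1,\ k\ge1 .
\end{equation}

In \cite{dz} the agent stops with intensity $\pi(t,X_t)$, or at time $T$ at the latest. Until then, the agent earns the running reward $\lambda H(\pi)$, where $H(\pi)=\pi-\pi\log\pi$. By the verification theorem \cite[Theorem 3.1]{dz}, a classical solution, with derivatives of polynomial growth, of
\begin{equation}\label{hjb}
\left\{
\begin{aligned}
&\A V+\lambda\pi-\tfrac\gamma2|\sigma^T\partial_xg|^2=0,&&V(T,\cdot)=f,\\
&\A g-\pi(g-f)=0,&&g(T,\cdot)=f,\\
&\pi=\exp(-\Phi/\lambda),
\end{aligned}\right.
\end{equation}
gives an equilibrium intensity $\pi$.\footnote{Equation (3) of \cite{dz} prints $\gamma$ in front of the gradient term. It\^o's formula applied to $\frac\gamma2g^2$ gives $\frac\gamma2$, which is also the coefficient used in Section 5.1 of that paper.} We denote the corresponding random time by $\tau^\lambda$. We write $V^\lambda,g^\lambda$, and so on, when the dependence on $\lambda$ matters.

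Set $u=g-f$, so that $\Phi=\Psi+\gamma u^2$. Since $\lambda H(\pi)=\pi(\lambda+\Phi)$, the system becomes
\begin{equation}\label{sys}
\A u=\pi u-\mathcal Lf,\qquad
\A\Psi=-\pi(\lambda+\gamma u^2)+F=\pi\Psi-\lambda H(\pi)+F,
\end{equation}
with zero terminal values. Here
\[
F=-\mu+\gamma u\,\mathcal Lf+\gamma\langle\sigma^T\partial_xf,\sigma^T\partial_xu\rangle,\qquad
\mu=\mathcal Lf-\frac\gamma2|\sigma^T\partial_xf|^2 .
\]
For $t\le s\le T$, define
\[
\Gamma_s=\exp\Big(-\int_t^s\pi(v,X_v)dv\Big),\qquad q_s(t,x)=\E_{t,x}[\Gamma_s]=P_{t,x}(\tau^\lambda\ge s).
\]
The survival probability $q_s$ solves $\A q_s=\pi q_s$ with $q_s(s,\cdot)=1$, and it is nonincreasing in $s$.

Let $C_b^{1,2}$ denote the functions that are bounded and continuous together with $\partial_t,\partial_x,\partial_{xx}$. The following preliminary lemma is proved in Appendix B.

\begin{lemma}\label{lem:key}
For every $T$, system \eqref{sys} has a unique solution $(u,\Psi)$ in $C_b^{1,2}$. There are constants $M,C$ such that $|u|,|\Psi|\le M$, $\lambda\E_{t,x}\int_t^T\pi\,dv\le C$, and
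\begin{equation}\label{energy}
\E_{t,x}\int_t^s|\partial_xu|^2dv\le C(\|u(s,\cdot)\|_\infty+s-t)^2,\qquad
\E_{t,x}\int_t^s|F|\,dv\le C\sqrt{s-t}.
\end{equation}
If $0\le s-t\le\delta\le1$, then
\begin{align}
|u(t,x)-\E_{t,x}[\Gamma_su(s,X_s)]|&\le C\delta,\label{k1}\\
\Psi(t,x)&\ge\E_{t,x}[\Psi(s,X_s)]-C\sqrt\delta,\label{k2}\\
\Psi(t,x)&\le\E_{t,x}[\Gamma_s\Psi(s,X_s)]+(1-q_s(t,x))\lambda\log\delta+\lambda+C\sqrt\delta.\label{k3}
\end{align}
Inequality \eqref{k3} also holds with $\Phi$ in place of $\Psi$.
\end{lemma}

\section{Contagion for the Regularized Problem}

We first give two facts about $q=q_s$ that use only the equation $\A q=\pi q$. All times in them are at most $s$.

\begin{lemma}\label{lem:ignite}
Let $\delta\le1$. If $\pi\ge K$ at every point of $[t,t+\delta]\times B_r(x)$ where $q>\theta$, then
\[
q(t,x)\le\theta+e^{-K\delta}+C\delta/r^2 .
\]
\end{lemma}
\begin{proof}
Stop the martingale $\Gamma_vq(v,X_v)$ when $q\le\theta$, when $X$ leaves the ball, or at time $t+\delta$, whichever comes first. Then apply \eqref{exit}.
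\end{proof}

\begin{lemma}\label{lem:move}
For each $\theta\in(0,1/3)$ there is a constant $C_\theta$ with the following property. Let $\kappa\ge1$, and let $\xi:[t_1,t_2]\to\R^d$ be a $C^1$ path with $|\dot\xi|\le\kappa$. Suppose that $\pi\ge C_\theta\kappa^2$ at all points of the tube $\{|x-\xi(t)|\le1/\kappa\}$ where $\theta\le q\le2\theta$. If $q(t_2,\cdot)<\theta$ on $\bar B_{1/\kappa}(\xi(t_2))$, then $q(t_1,\xi(t_1))<\theta$.
\end{lemma}
\begin{proof}
Choose a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(z)=1-e^{-z}$ for $z\ge\theta/2$. For $m\ge2$, set
\begin{equation}\label{barrier}
Q=\theta+2\chi(z),\qquad z=m\big(\kappa^2|x-\xi(t)|^2-\tfrac12\big).
\end{equation}
Outside the open tube we have $z\ge1$, so $Q>1$. In the tube, $|\A z|\le Cm\kappa^2$, and $|\sigma^T\partial_xz|^2\ge cm^2\kappa^2$ wherever $z\ge0$. Therefore, at points of the tube with $z\ge\theta/2$,
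\[
\A Q=2e^{-z}\big(\A z-\tfrac12|\sigma^T\partial_xz|^2\big)\le-e^{-z}\kappa^2,
\]
once $m$ is fixed large enough. At the remaining points of the tube, $\theta\le Q\le2\theta$ and $|\A Q|\le C'_\theta\kappa^2$.

We have $q<Q$ at time $t_2$. If $q=Q$ somewhere, take such a point with the largest time. It lies in the tube, and there $\pi q=\A q\le\A Q$. If $z\ge\theta/2$, this is impossible because $\A Q<0$. Otherwise $q\in[\theta,2\theta]$, and it is impossible when $C_\theta>C'_\theta/\theta$. Hence $q<Q$, and $Q=\theta$ on the path.
\end{proof}

The next theorem applies at any date and needs only Assumption \ref{ass}.

\begin{theorem}\label{thm:contagion}
Let $\eta,r>0$. For every sufficiently small $\theta>0$ there are $\delta,c,\lambda_0>0$ such that the following holds for all $\lambda\le\lambda_0$ and $s\le T$. Let $\xi$ be a $C^1$ path on $[t_1,t_2]\subset[s-\delta,s]$ with $|\dot\xi|\le e^{c/\lambda}$, and suppose that
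\[
V^\lambda-\frac\gamma2(f-g^\lambda)^2\le f-\eta\quad\text{at time $s$, within distance $r$ of the range of $\xi$.}
\]
If $q_s(t_2,\cdot)<\theta$ on the closed ball of radius $e^{-c/\lambda}$ around $\xi(t_2)$, then $q_s(t_1,\xi(t_1))<\theta$.
\end{theorem}
\begin{proof}
Let $t\in[s-\delta,s]$, and let $x$ be within distance $r/2$ of the range of $\xi$. By \eqref{exit}, \eqref{k1} and \eqref{k3},
\[
\Phi(t,x)\le-\eta q_s+\gamma M^2q_s^2+C\big(\lambda+\sqrt\delta+\delta/r^2\big).
\]
Take $\theta<1/3$ with $4\gamma M^2\theta\le\eta$. Then choose $\delta$ and $\lambda_0$ so that the last term is at most $\eta\theta/4$. Wherever $q_s\in[\theta,2\theta]$, we obtain $\Phi\le-\eta\theta/4$, that is, $\pi\ge e^{\eta\theta/(4\lambda)}$. After decreasing $\lambda_0$, Lemma \ref{lem:move} applies with $\kappa=e^{c/\lambda}$ and $c=\eta\theta/10$.
\end{proof}

\section{Deadlines in the Vanishing Regularization Limit}

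From now on we consider problems in which holding for a short time is better than stopping, at every state.

\begin{assumption}\label{ass2}
There is $c_0>0$ such that $\mathcal Lf-\frac\gamma2|\sigma^T\partial_xf|^2\ge c_0$ on $[0,T]\times\R^d$.
\end{assumption}

The following notion lets us repeat the analysis after a deadline.

\begin{definition}
A time $S\in(0,T]$ is a \emph{reset date} if
\[
\lim_{t\uparrow S}\limsup_{\lambda\to0}\sup_x\big(|V^\lambda-f|+|g^\lambda-f|\big)(t,x)=0 .
\]
\end{definition}

By Lemma \ref{lem:key}, $T$ is a reset date. Given a reset date $S$, let
\[
g^0(t,x)=\E_{t,x}[f(X_S)],\qquad V^0(t,x)=g^0(t,x)-\frac\gamma2\Var_{t,x}[f(X_S)]
\]
be the mean and the value of holding until $S$. Define $u^0,\Phi^0,\Psi^0$ from them as before. The pair $(u^0,\Psi^0)$ solves the first form of \eqref{sys} with $\pi=0$ and vanishes at time $S$. It belongs to $C_b^{1,2}$, and $u^0\ge c_0(S-t)$. Put
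\[
t^*=\sup\{t\in[0,S):\inf_x\Phi^0(t,x)\le0\},\qquad\sup\emptyset=0 .
\]

\begin{lemma}\label{lem:hold}
Under Assumption \ref{ass2}, $t^*<S$. As $\lambda\to0$, we have $(u^\lambda,\Psi^\lambda,\pi^\lambda)\to(u^0,\Psi^0,0)$, uniformly in $x$ and locally uniformly in $t\in(t^*,S)$.
\end{lemma}
\begin{proof}
Fix a small $\varepsilon>0$. Choose $t_1\in(S-\varepsilon,S)$ such that $|u|+|\Psi|\le\varepsilon$ at time $t_1$ for all small $\lambda$. For $a=t_1-t\in[0,1]$, equations \eqref{sys} and \eqref{energy} give
\[
\Psi(t,x)\ge-\varepsilon+c_0a-C\sqrt a\,(\varepsilon+a).
\]
Hence there are $C_1,a_0>0$, independent of $\varepsilon$, such that $\Phi\ge\Psi\ge c_0a/2$ for $C_1\varepsilon\le a\le a_0$. The same computation with $\pi=0$ and $\varepsilon=0$ gives $\Psi^0\ge c_0(S-t)/2$ for $S-t\le a_0$. In particular, $t^*<S$.

Let $t_2=t_1-C_1\varepsilon$. By Lemma \ref{lem:key}, the functions $u,\Psi,u^0,\Psi^0$ are all $O(\sqrt\varepsilon)$ at time $t_2$ when $\lambda$ is small. For $t\le t_2$, put $I(t)=\int_t^{t_2}\sup_x\pi\,dv$. Since $\A(u-u^0)=\pi u$, It\^o's formula for $u-u^0$ and for its square yields
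\[
|u-u^0|^2+\E_{t,x}\int_t^{t_2}|\partial_x(u-u^0)|^2dv\le C(\sqrt\varepsilon+I(t))^2 .
\]
The equation for $\Psi$ then gives $|\Psi-\Psi^0|\le C(\sqrt\varepsilon+I(t))$.

Fix $t_0\in(t^*,S)$. On $[t_0,S-a_0]$, if this interval is nonempty, $\Phi^0\ge2\eta$ for some $\eta>0$. Thus, for small $\varepsilon$, we have $\Phi\ge\min(\eta,c_0C_1\varepsilon/2)$ at every $t\in[t_0,t_2]$ for which $I(t)\le\sqrt\varepsilon$. At such times $\pi$ is exponentially small in $1/\lambda$. Since $I$ is continuous and $I(t_2)=0$, it follows that $I<\sqrt\varepsilon$ on all of $[t_0,t_2]$ for small $\lambda$. Now let $\lambda\to0$ and then $\varepsilon\to0$.
\end{proof}

Suppose that $t^*>0$, and write $\bar u,\bar\Phi,\bar\Psi$ for $u^0,\Phi^0,\Psi^0$ at time $t^*$. Then $\bar\Phi\ge0$. A zero $x^*$ of $\bar\Phi$ is called a \emph{contact point}. It is \emph{transversal} if $\partial_t\Phi^0(t^*,x^*)>0$. At a contact point, $\bar\Psi=-\gamma\bar u^2<0$.

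\begin{theorem}\label{thm:deadline}
Let Assumption \ref{ass2} hold, and let $S$ be a reset date with $t^*>0$.
\begin{enumerate}
\item[(i)] Let $D$ be a connected component of $\{\bar\Psi<0\}$ that contains a transversal contact point. For every compact $K\subset D$,
\[
\lim_{\delta\to0}\limsup_{\lambda\to0}\sup_{x\in K}\Big\{P_{t^*-\delta,x}(\tau^\lambda\ge t^*+\delta)+\big(|V^\lambda-f|+|g^\lambda-f|\big)(t^*-\delta,x)\Big\}=0 .
\]
\item[(ii)] Let $U$ be an open set with $\inf_U\bar\Phi>0$ and $\inf_{\partial U}\bar\Psi>0$. Then
\[
\lim_{\delta\to0}\limsup_{\lambda\to0}\sup_{x\in U}\Big\{P_{t^*-\delta,x}(\tau^\lambda<t^*+\delta)+\big(|V^\lambda-V^0|+|g^\lambda-g^0|\big)(t^*-\delta,x)\Big\}=0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $q=q_{t^*+\delta}$. We apply Lemma \ref{lem:hold} at time $t^*+\delta$, and use Lemma \ref{lem:key} and the Lipschitz continuity of $u^0,\Psi^0$. For $\lambda$ small depending on $\delta$, this gives
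\begin{equation}\label{window}
|u-q\bar u|\le C\sqrt\delta,\qquad
\bar\Psi-C\sqrt\delta\le\Psi\le q\bar\Psi+C\sqrt\delta
\qquad\text{on }[t^*-\delta,t^*+\delta]\times\R^d .
\end{equation}

{\it Step 1. Stopping starts at the contact point.}
Let $x^*\in D$ be a transversal contact point, let $u_*=\bar u(x^*)>0$, and fix $\theta>0$. For small $\varepsilon$, put $s=t^*+\varepsilon$. By transversality, there is $r\in(0,\varepsilon)$ such that
\[
\Phi^0\le-c\varepsilon\quad\text{on }\mathcal R=[t^*-\varepsilon,t^*-\varepsilon/2]\times B_{2r}(x^*),
\]
with $c$ independent of $\varepsilon$.

The function $h=V-\frac\gamma2g^2=\Psi-\gamma fu+f-\frac\gamma2f^2$ satisfies
\[
\A h=\pi\big(h-f+\tfrac\gamma2f^2\big)-\lambda H(\pi),
\]
whereas $\A h^0=\A g^0=0$. Apply the Feynman--Kac formula to $g^0-g$ and $h^0-h$ on $[t,s]$. Using $H\le1$ and Lemma \ref{lem:hold} at time $s$, and writing $\tau=\tau^\lambda$, we obtain
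\begin{equation}\label{rep}
\begin{split}
u&=u^0-\E_{t,x}[u^0(\tau,X_\tau);\tau<s]+o(1),\\
\Psi&\le\Psi^0-\E_{t,x}\big[\Psi^0(\tau,X_\tau)-\gamma(f(X_\tau)-f(x))u^0(\tau,X_\tau);\tau<s\big]+o(1),
\end{split}
\end{equation}
uniformly on $\mathcal R$ as $\lambda\to0$.

By \eqref{exit}, the event that $X$ moves farther than $\varepsilon^{1/4}$ before time $s$ has probability $O(\varepsilon^4)$. By the Cauchy--Schwarz inequality, it contributes $O(\varepsilon^2)$ to these expectations. Put $p=1-q_s$. Since $\bar\Psi(x^*)=-\gamma u_*^2$, for small $\lambda$ we get
\[
u=u^0-pu_*+O(p\varepsilon^{1/4}+\varepsilon^2),\qquad
\Psi\le\Psi^0+p\gamma u_*^2+O(p\varepsilon^{1/4}+\varepsilon^2).
\]
Also $u^0=u_*+O(\varepsilon)$ on $\mathcal R$. Therefore
\begin{equation}\label{ign}
\Phi\le\Phi^0-p\big(\gamma u_*^2q_s-C\varepsilon^{1/4}\big)+C\varepsilon^2\quad\text{on }\mathcal R .
\end{equation}
For small $\varepsilon$, this shows that $\Phi\le-c\varepsilon/2$ at all points of $\mathcal R$ where $q_s>\theta/2$. Apply Lemma \ref{lem:ignite} on a fixed time interval that is short compared with $\theta r^2$. We conclude that $q_{t^*+\varepsilon}(t^*-\varepsilon,\cdot)<\theta$ on $B_r(x^*)$ for all small $\lambda$.

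{\it Step 2. It spreads through $D$.}
The points of $K$ can be joined to $x^*$ by paths that lie in one compact subset of $D$ and have uniformly bounded first and second derivatives. On a neighbourhood of that subset, $\bar\Psi\le-2\eta$ for some $\eta>0$. Hence $\Psi^\lambda(t^*+\delta,\cdot)\le-\eta$ there, for small $\delta$ and then small $\lambda$.

Use Step 1 with $\varepsilon\le\delta/8$, and note that $q\le q_{t^*+\varepsilon}$. The paths can be traversed in the available time at speeds that do not depend on $\lambda$. Theorem \ref{thm:contagion} therefore gives, for every small $\theta$, all small $\delta$ and then all small $\lambda$,
\begin{equation}\label{burnt}
q<\theta\quad\text{on }[t^*-\delta,t^*-\delta/4]\times K .
\end{equation}

{\it Step 3. The values on $D$.}
By \eqref{window} and \eqref{burnt}, $|u|\le C(\theta+\sqrt\delta)$ and $\Psi\le C\sqrt\delta$ on the set in \eqref{burnt}. It remains to bound $\Psi$ from below at $t=t^*-\delta$.

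By Lemma \ref{lem:key}, there is $v\in[t,t+\delta/2]$ with $\E_{t,x}[\pi(v,X_v)]\le C/(\lambda\delta)$. Jensen's inequality gives $\E_{t,x}[\Phi(v,X_v)]\ge-\lambda\log(C/(\lambda\delta))$. Thus \eqref{k2} yields
\[
\Psi(t,x)\ge-\gamma\E_{t,x}[u^2(v,X_v)]-C\sqrt\delta-o(1).
\]
Apply \eqref{burnt} to a compact neighbourhood of $K$ in $D$ and use \eqref{exit}. The expectation is then at most $C\theta^2+C_K\delta$. This proves (i).

{\it Step 4. The set $\{\bar\Psi>0\}$ cannot be crossed.}
Choose $\eta,r>0$ such that $\bar\Phi\ge3\eta$ on $U$ and $\bar\Psi\ge2\eta$ on $U_r\setminus U$, where $U_r$ is the $r$-neighbourhood of $U$. For small $\delta$, \eqref{window} gives $\Phi\ge\Psi\ge\eta$ on $U_r\setminus U$. It also gives
\[
\Phi\ge\bar\Phi-C(1-q)-C\sqrt\delta\quad\text{on }U .
\]
So there is $\theta>0$, independent of $\delta$, such that $\Phi\ge\eta$ at the points of $U$ where $1-q\le\theta$.

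Let $t_1$ be the smallest time in $[t^*-\delta,t^*+\delta]$ such that $1-q\le\theta$ on $[t_1,t^*+\delta]\times U$. On this time interval, $\pi\le e^{-\eta/\lambda}$ throughout $U_r$. Hence
\[
1-q\le2\delta e^{-\eta/\lambda}+C\delta/r^2<\theta/2\quad\text{on }[t_1,t^*+\delta]\times U,
\]
provided $\delta$ is small. For fixed $\lambda$ the function $q$ is uniformly continuous, so $t_1=t^*-\delta$. The last display and \eqref{window} prove (ii).
\end{proof}

\begin{remark}
Suppose that $\{\bar\Psi\le0\}$ is compact, that $0$ is a regular value of $\bar\Psi$, and that all contact points are transversal. Let $D^*$ be the union of the components of $\{\bar\Psi<0\}$ that contain a contact point. Then (i) applies on $D^*$, and (ii) applies at every point outside its closure. For the latter, take $U$ to be a small ball, or a small neighbourhood of the closure of one of the other components. So the theorem determines the stopping set at time $t^*$ up to its boundary.

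Just inside that boundary, $V^0-f$ is close to $\frac\gamma2\bar u^2>0$. The agent thus stops at states where holding until $S$ would be strictly better. This is consistent with equilibrium for each $\lambda>0$, because a path that continues is caught by the moving front.
\end{remark}

When the whole space stops, the problem starts afresh.

\begin{theorem}\label{thm:periodic}
Let Assumption \ref{ass2} hold. Suppose that $b,\sigma$ do not depend on time, and that $b,\sigma,\partial_xf$ are periodic with respect to a common lattice of full rank. For $S=T$, suppose that $t^*=T-L>0$, that there is a transversal contact point, and that $\bar\Psi<0$ on $\R^d$. Put $T_k=T-kL$. Then, for every $k\ge0$, every $t>0$ in $(T_{k+1},T_k)$ and every $x$, as $\lambda\to0$,
\begin{gather*}
\tau^\lambda\to T_k\quad\text{in $P_{t,x}$-probability},\qquad g^\lambda(t,x)\to\E_{t,x}[f(X_{T_k})],\\
V^\lambda(t,x)\to\E_{t,x}[f(X_{T_k})]-\frac\gamma2\Var_{t,x}[f(X_{T_k})].
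\end{gather*}
\end{theorem}
\begin{proof}
The coefficients of \eqref{sys} are periodic. By uniqueness, so are $u,\Psi$ and $q_s$. Hence Theorem \ref{thm:deadline}(i) holds uniformly on $\R^d$, and $T_1$ is a reset date. By time homogeneity, the hypotheses hold again with $S=T_1$ as long as $T_2>0$. Inductively, every positive $T_k$ is a reset date.

Lemma \ref{lem:hold} gives the limits of $V^\lambda$ and $g^\lambda$. It also shows that $P_{t,x}(\tau^\lambda\le T_k-\delta)\to0$ for every $\delta>0$. Finally, for $k\ge1$ and small $\delta\le\delta_0$, the Markov property gives
\[
P_{t,x}(\tau^\lambda\ge T_k+\delta_0)\le\sup_yP_{T_k-\delta,y}(\tau^\lambda\ge T_k+\delta).
\]
Let $\lambda\to0$ and then $\delta\to0$.
\end{proof}

For a fixed $\lambda$, the contagion has a finite range. In dimension one, its exponential order is given by the size of $\Psi$.

\begin{theorem}\label{thm:range}
In the setting of Theorem \ref{thm:deadline}(i), let $d=1$ and suppose that $D$ contains a half-line $(x_0,\infty)$. Assume that
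\[
\bar u(x)\to u_\infty,\qquad\bar\Psi(x)\to-\zeta\qquad\text{as }x\to+\infty,\qquad 0<\zeta<\gamma u_\infty^2 .
\]
Let $\alpha>0$ with $\alpha\ne\zeta/2$, and put $x_\lambda=e^{\alpha/\lambda}$. Then
\[
\lim_{\delta\to0}\limsup_{\lambda\to0}\Big|P_{t^*-\delta,x_\lambda}(\tau^\lambda<t^*+\delta)-1_{\{\alpha<\zeta/2\}}\Big|=0 .
\]
\end{theorem}

The proof is given in Appendix A.

\section{Further Discussions}

\subsection{Brownian Motion with Drift}

Let $d=1$, $f(x)=x$, $dX_t=b(X_t)dt+dW_t$ and $\gamma\in[1,6/5]$. Assumption \ref{ass2} holds whenever $b\ge1$. If $b\equiv1$, then
\[
\Phi^0=\Big(1-\frac\gamma2\Big)(T-t)+\frac\gamma2(T-t)^2>0 .
\]
By Lemma \ref{lem:hold}, the agent then holds until $T$ in the limit, and the value is $x+(1-\frac\gamma2)(T-t)$.

We now raise the drift. Let $\mathcal B_n$ be the set of bounded functions $b\ge1$ that have Lipschitz constant at most $1/8$ and equal $1+x^+/8$ on $[-n,n]$.

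\begin{theorem}\label{thm:example}
There is $n$ with the following property. Let $b\in\mathcal B_n$ be either periodic or equal to $1$ outside a bounded interval. For almost every $\gamma\in[1,6/5]$ there is $L>2$ such that, for every $T>L$, Theorem \ref{thm:deadline}(i) applies with $S=T$, $t^*=T-L$ and $D=\R$.

In the periodic case, Theorem \ref{thm:periodic} applies. In the other case, Theorem \ref{thm:range} applies with $\zeta=\frac\gamma2L^2-(1-\frac\gamma2)L$.
\end{theorem}
\begin{proof}
Let $a$ be the time to maturity. Write $e(a,x)=\E_x[X_a-x]$ and $w(a,x)=\Var_x[X_a]$, neither of which depends on $\gamma$. Then $e\ge a$, and
\[
\Phi^0=e-\frac\gamma2(w-e^2),\qquad\Psi^0=e-\frac\gamma2(w+e^2).
\]

{\it Step 1. There is no early contact.}
Gronwall's inequality gives $|\partial_x\E_x[X_a]|\le\exp(a/8)$. By It\^o's isometry, $w\le a\exp(a/4)$. For $0<a\le2$ we therefore have
\[
w/e\le\exp(1/2)<5/3\le2/\gamma,
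\]
so $V^0-f$ and $\Phi^0$ are positive, uniformly in $x$. For $a\ge2$ we have $e\ge2\ge2/\gamma$, and hence $\Psi^0<0$ on all of $\R$.

{\it Step 2. There is a contact eventually.}
Consider first the unbounded drift $1+x^+/8$. For this drift,
\[
d\big(\exp(-a/8)X_a\big)=\exp(-a/8)\big((1+X_a^-/8)\,da+dW_a\big).
\]
Since $X_a\ge x+a+W_a$, the negative part $X_a^-$ is bounded in $L^2$. So $\exp(-a/8)X_a$ converges in $L^2$ to a limit $Z$, and $\E_0[Z]\ge8$.

From $x<0$, the strong Markov property gives $Z=\exp(-\rho/8)Z'$. Here $\rho$ is the hitting time of $0$, and $Z'$ is an independent copy of $Z$ under $P_0$. Using $\E_x[\exp(-k\rho)]=\exp(-|x|(\sqrt{1+2k}-1))$, we obtain
\[
\frac{\E_x[Z^2]}{(\E_x[Z])^2}\ge\exp\Big(|x|\big(\sqrt5-\sqrt{3/2}-1\big)\Big).
\]
As $\sqrt5>\sqrt{3/2}+1$, this ratio exceeds $2$ for some $x_1<0$. Consequently $w-e^2>2e$ at $(a_1,x_1)$ for some $a_1>2$.

For $b\in\mathcal B_n$, the process agrees with the one just considered until it leaves $[-n,n]$. Its fourth moment at time $a_1$ is bounded uniformly in $n$ and $b$, because $1\le b\le1+|x|/8$. So the same strict inequality holds for all $b\in\mathcal B_n$ once $n$ is large.

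{\it Step 3. Transversality.}
Put $R=(w-e^2)/e$ and $m(a)=\sup_xR(a,x)$, so that $\Phi^0=\frac\gamma2e\,(2/\gamma-R)$. The function $m$ is Lipschitz on $[2,a_1]$, and $m(2)<2/\gamma<m(a_1)$. Let $L$ be the first $a>2$ at which $m(a)=2/\gamma$. The supremum $m(L)$ is attained at some $x^*$. This follows from periodicity in the first case, and from $(e,w)\to(a,a)$ as $|x|\to\infty$ in the second.

A Lipschitz function maps the set where its derivative is zero or undefined to a null set. Thus $m'(L)$ exists and is positive for almost every $\gamma$. Since $R(\cdot,x^*)\le m$ with equality at $L$, we get $\partial_aR(L,x^*)=m'(L)>0$. So $x^*$ is transversal, and Step 1 gives $D=\R$.

In the second case, $u_\infty=L$ and $\zeta$ has the stated value. It satisfies $0<\zeta<\gamma L^2$.
\end{proof}

In the periodic case, the limiting gain $V-f$ is periodic in the time to maturity. It is bounded, although it grows linearly for the smaller drift $b\equiv1$.

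In the second case, the Markov property shows that an agent starting at any $t<T-L$ and any $x$ stops by time $T-L$ in the limit. A process that starts at distance $r$ to the right of the modified interval ever visits it with probability $e^{-2r}$. By Theorem \ref{thm:range}, the interval nevertheless dictates the decision up to $r\approx e^{\zeta/(2\lambda)}$.

\subsection{Discrete Time Approximation}

Consider the backward induction of \cite[Section 5.2]{dz} on a grid $t_i=i\Delta t$ ending at $T$. At time $t_i$, the agent stops if $f$ is at least the MV value of $\tau_{i+1}$, and otherwise $\tau_i=\tau_{i+1}$. This scheme has no entropy and no randomization. Its formal limit in \cite{dz} has the plain constraint $V\ge f$. Its contagion is still governed by $\Psi$.

\begin{theorem}\label{thm:discrete}
Let Assumption \ref{ass2} hold and take $S=T$. Replace $\Phi^0$ by $V^0-f$ in the definitions of $t^*$, of $\bar\Phi$ and of transversal contact points, and leave $\Psi^0$ unchanged. If $t^*>0$, both parts of Theorem \ref{thm:deadline} hold for the backward induction, with $\Delta t\to0$ in place of $\lambda\to0$ and with times rounded to the grid.
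\end{theorem}
\begin{proof}
Let $u_i,\Psi_i,q_i$ belong to $\tau_i$, where $q_i=P(\tau_i=T)$. A tilde denotes the same quantity at time $t_i$ for the rule $\tau_{i+1}$. The agent stops exactly when
\[
\tilde v:=\tilde\Psi+\frac\gamma2\tilde u^2\le0 .
\]
In particular, $\Psi_i\ge\tilde\Psi_i$ and $|u_i|\le|\tilde u_i|$. Also $\tau_i=T$ for $t_i>t^*$.

With $Y=f(X_\tau)-f(x)$, we have $u=\E[Y]$ and $\Psi=\E[Y-\frac\gamma2Y^2]$. Conditioning at time $t^*+\delta$ gives, with or without tildes,
\begin{equation}\label{dwindow}
|u-q\bar u|+|\Psi-q\bar\Psi|\le C\sqrt\delta\qquad\text{for }|t_i-t^*|\le\delta .
\end{equation}
Next let $\Delta=f(X_{t_{i+1}})-f(x)$. Then
\[
\tilde u_i=\E[u_{i+1}+\Delta],\qquad
\tilde\Psi_i=\E\big[\Psi_{i+1}+\Delta-\tfrac\gamma2\Delta^2-\gamma\Delta u_{i+1}\big].
\]
Since $|\E\Delta|+\E\Delta^2\le C\Delta t$, the $u_i$ are uniformly bounded, and
\[
\tilde\Psi_i\ge\E[\Psi_{i+1}]-C\Delta t-C\sqrt{\Delta t\,\Var[u_{i+1}]},\qquad
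\Var[u_{i+1}]\le\E[u_{i+1}^2]-u_i^2+C\Delta t .
\]
The second inequality telescopes along the process. Summing the first and applying the Cauchy--Schwarz inequality gives $\tilde\Psi_i\ge\bar\Psi-C\sqrt\delta$ for $|t_i-t^*|\le\delta$.

Step 4 of Theorem \ref{thm:deadline} is now a backward induction. Suppose that there is no stopping in $U_r$ at later grid times in the window. Then $1-\tilde q\le C\delta/r^2$ on $U$, so $\tilde v>0$ on $U$ by \eqref{dwindow}. On $U_r\setminus U$ we have $\tilde v\ge\tilde\Psi>0$. This proves (ii).

For (i), the formulas \eqref{rep} hold for the rule $\tau_{i+1}$ without error terms. Now $\bar\Psi(x^*)=-\frac\gamma2u_*^2$, so \eqref{ign} becomes
\[
\tilde v\le V^0-f-(1-\tilde q)\big(\tfrac\gamma2u_*^2\tilde q-C\varepsilon^{1/4}\big)+C\varepsilon^2 .
\]
At each grid point of $\mathcal R$, either $\tilde q<\theta$ or the agent stops. Thus $q<\theta$ on $\mathcal R$.

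Take the paths of Step 2 and the barrier $Q$ of \eqref{barrier}, with $\kappa$ large and independent of $\Delta t$. For small $\theta$ and then small $\delta$, \eqref{dwindow} shows that the agent stops at all points of the tube where $\tilde q\in[\theta,3\theta]$. If $q_{i+1}\le Q(t_{i+1},\cdot)$, then, as in the consistency argument of \cite{bs},
\[
\tilde q_i\le Q+\Delta t\,\A Q+o(\Delta t)
\]
uniformly. Where $Q<1$ and $z\ge\theta/2$, the term $\A Q$ is bounded above by a negative constant, so $q_i\le\tilde q_i\le Q$. Where $z<\theta/2$, we have $\tilde q_i\le3\theta$, so $q_i\le\theta\le Q$. Where $Q\ge1$ there is nothing to prove. By induction, $q\le\theta$ along the paths, and \eqref{dwindow} completes the proof.
\end{proof}

The proof of Theorem \ref{thm:example} also works with $R=w/e$. For almost every $\gamma\in[1,6/5]$, backward induction in that example therefore has a deadline on all of $\R$ as well. It falls at a time $T-L'$ with $2<L'<L$, because $V^0-f<\Phi^0$.

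\subsection{General Time-inconsistent Problems}

This subsection is heuristic, and nothing above depends on it. Consider the criterion $\E[f(X_\tau)]+G(\E[k(X_\tau)])$ of \cite[Section 5.3]{dz}. Let $g$ now be the mean of $k(X_\tau)$, and let $\Delta_G(k,g)=G(k)-G(g)-G'(g)(k-g)$. The lottery of the introduction has the slopes
\[
V-f-G(k)+\Delta_G(k,g)\quad\text{at }q=1,\qquad
V-f-G(k)-\Delta_G(g,k)\quad\text{at }q=0 .
\]
The first is the trigger found in \cite{dz}. For strictly convex $G$, we expect the second to govern contagion, so that the Bregman divergence changes both its sign and the order of its arguments. For concave $G$, the first slope never exceeds the second, and the mechanism is absent.

\section{Conclusions}

The quadratic term of the extended HJB system acts with both signs. With a plus sign it decides when stopping begins, and with a minus sign it decides how far stopping extends. Under Assumptions \ref{ass} and \ref{ass2} and a transversal contact, this produces deadlines in the vanishing regularization limit. They can be caused by arbitrarily remote parts of the model, and they can recur periodically although the data do not depend on time.

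We have not identified the limit at times before a deadline whose component is a proper subset of $\R^d$. The sharp range in higher dimensions and the case of tangential contact also remain open.

\appendix
\section{Proof of Theorem \ref{thm:range}}

The upper bound is a linear comparison. For the lower bound, we show that a front which moves at some exponential speed below $e^{\zeta/(2\lambda)}$ must in fact move exponentially faster.

Put $s=t^*+\delta$, $q=q_s$ and $p=1-q$. Choose $\varepsilon_0\in(0,1/2)$ and $\eta>0$ with $\gamma(1-\varepsilon_0)^2u_\infty^2-\zeta\ge2\eta$. Let $\omega>0$ be small. By \eqref{window}, for large $R$, small $\delta\le1/2$ and then small $\lambda$,
\begin{equation}\label{far}
|u-qu_\infty|\le\omega,\qquad-\zeta-\omega\le\Psi\le-q\zeta+\omega
\qquad\text{on }\Omega=[t^*-\delta,s]\times[R,\infty).
\end{equation}
Call a point of $\Omega$ \emph{disturbed} if $p\ge\varepsilon_0$ there. By \eqref{far}, $\pi\le e^{-\eta/\lambda}$ at undisturbed points. Everywhere in $\Omega$ we have $\pi\le K:=e^{(\zeta+\omega)/\lambda}$. Below, $o(1)$ refers to $\lambda\to0$ and is uniform in all points and indices.

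\medskip
{\it Step 1. Upper bound.}
The function $\hat p=p-e^{-\eta/\lambda}(s-t)$ vanishes at time $s$ and satisfies $\A\hat p\ge-(2K/\varepsilon_0)\hat p^+$ in $\Omega$. For large $C$, the function
\[
\exp\big(-\sqrt K(x-R)+CK(s-t)\big)
\]
is a supersolution, and it is at least $1$ at $x=R$. Hence it dominates $\hat p$. If $2\alpha>\zeta+\omega$, it follows that $p(t^*-\delta,x_\lambda)\to0$. This proves the theorem for $\alpha>\zeta/2$. It also shows that the disturbed set is compact for each small $\lambda$.

\medskip
{\it Step 2. Parameters for the lower bound.}
Let $2\alpha<\bar\beta<\zeta$. Take an arbitrarily small $\theta\in(0,1/3)$ with $4\gamma\theta u_\infty^2\le\zeta-\bar\beta$, and put
\[
\nu=\theta(\zeta-\bar\beta)/40,\qquad N=e^{\nu/\lambda},\qquad J=\lfloor\bar\beta/(2\nu)\rfloor .
\]
We may assume $J\ge1$. We fix $\omega<\varepsilon_0/2$ so small that every term $C\omega$ below is less than $\nu/32$. For $0\le\beta\le\bar\beta$ and $k\in[\theta,2\theta]$,
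\begin{equation}\label{gain}
-k\zeta-(1-k)\beta+\gamma k^2u_\infty^2\le-\beta-20\nu .
\end{equation}
Taking $\beta=0$ and using \eqref{far}, we get $\pi\ge N^{19}$ at the points of $\Omega$ where $q\in[\theta,2\theta]$. Therefore
\begin{equation}\label{slow}
\text{Lemma \ref{lem:move} applies to $q$ in $\Omega$ at the speed $N^9$.}
\end{equation}

Fix $j\in\{1,\dots,J\}$, and let $\kappa=N^j$ and $\beta=2j\nu$. Thus $\kappa^2=e^{\beta/\lambda}$. For $n\ge0$, consider the lines
\[
\ell_n(t)=R+nN/\kappa+\kappa(s-t).
\]
Let $t_n$ be the largest $t$ for which there is a disturbed point $(t,x)$ with $x\ge\ell_n(t)$, and put $t_n=-\infty$ if there is none. The sequence $t_n$ is nonincreasing. Call $n$ \emph{quick} if $t_n$ is finite and $t_{n+1}\ge t_n-N/\kappa^2$.

In Steps 3--5 we fix a quick $n$ with $t_n\ge t^*-3\delta/4$, and use the local coordinates
\[
t=t_n-a/\kappa^2,\qquad x=\ell_n(t_n)+y/\kappa,\qquad0\le a\le2N^{3/2}.
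\]
This time window has length at most $2N^{-1/2}=o(1)$. By \eqref{exit}, the probability that the $y$-coordinate of the process moves by $N/10$ within the window is $o(1)$.

There is no disturbed point to the right of $\ell_n$ at times $t>t_n$. For small $c$ we have $\A e^{-c\kappa(x-\ell_n(t))}\le0$. The maximum principle thus gives $p\le e^{-\eta/\lambda}+e^{-cy}$ at $a=0$, $y\ge0$. Together with \eqref{far}, this yields
\begin{equation}\label{fresh}
p\le\omega,\qquad|u-u_\infty|+|\Psi+\zeta|\le C\omega\qquad\text{for }a=0,\ y\ge N/10 .
\end{equation}

\medskip
{\it Step 3. The intensity is large behind a quick advance.}
Put $\beta_1=\beta-\frac98\nu$. Then $\Phi\ge-\beta_1$ means $\pi\le\kappa^2N^{-9/8}$. Since $n$ is quick, there is a disturbed point with $a\le N$ and $y\ge N$. It follows that
\begin{equation}\label{hot}
\Phi<-\beta_1\quad\text{somewhere in }\{0\le a\le N,\ y\ge0.9N\}.
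\end{equation}
Indeed, otherwise \eqref{fresh} would give $p\le\omega+N^{-1/8}+o(1)<\varepsilon_0$ at the disturbed point.

We claim that
\begin{equation}\label{behind}
\Phi\le-\beta_1+\nu/8=-\beta+\tfrac54\nu\qquad\text{for }a=N,\ 0.2N\le y\le0.8N .
\end{equation}
Suppose that this fails at some point $P_0$. Let $k=u(P_0)$ and
\[
\Lambda=\Psi+2\gamma ku-\gamma k^2+\beta_1 .
\]
Then $\Lambda$ is bounded, $\Lambda\le\Phi+\beta_1$, and $\Lambda(P_0)>\nu/8$. On $\{\Lambda\ge0\}$ we have $\pi\le\kappa^2N^{-9/8}$. So, by \eqref{sys} and \eqref{energy},
\begin{equation}\label{mart}
\Lambda(t,x)=\E_{t,x}[\Lambda(\rho,X_\rho)]+o(1)
\end{equation}
for every starting point with $a\le N$ and every stopping time $\rho\le t_n$ up to which $\Lambda\ge0$.

Start at $P_0$, and stop when $\Lambda\le\nu/16$ or $a=0$. By \eqref{mart}, the path stays in $\{\Lambda>\nu/16\}$ until $a=0$ with probability bounded below independently of $\lambda$. With probability $1-o(1)$, it also moves by less than $N/10$. Hence there is a continuous curve $y=\varphi(a)\in[0.1N,0.9N]$, $0\le a\le N$, along which $\Lambda>\nu/16$. Comparing with the endpoint of this curve by means of \eqref{fresh}, we find $\Lambda\ge\nu/32$ on $\{a=0,\ y\ge0.1N\}$.

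Let $\mathcal G=\{0\le a\le N,\ y\ge\varphi(a)\}$. Let $a_1\le N$ be maximal such that $\Lambda\ge0$ on $\mathcal G\cap\{a\le a_1\}$. Apply \eqref{mart} with the first time the process reaches the curve or the line $a=0$. This gives $\Lambda\ge\nu/32-o(1)$ on $\mathcal G\cap\{a\le a_1\}$. For fixed $\lambda$, the function $\Lambda$ is uniformly continuous, so $a_1=N$. Thus $\Phi\ge-\beta_1$ on $\mathcal G$. This contradicts \eqref{hot} and proves \eqref{behind}.

\medskip
{\it Step 4. Stopping becomes almost certain there.}
Let $\hat q$ be the survival probability until the time $a=N$. Apply \eqref{k3} for $\Phi$ with the time length $N^{3/2}/\kappa^2$, whose logarithm is $(-\beta+\frac32\nu)/\lambda$. For $N\le a\le N^{3/2}$ and $0.3N\le y\le0.7N$, \eqref{behind} gives
\[
\Phi\le\hat q\big(-\beta+\tfrac54\nu\big)+(1-\hat q)\big(-\beta+\tfrac32\nu\big)+o(1).
\]
Where $\hat q>\theta/2$, we therefore have $\pi\ge\kappa^2N^{-3/2}N^{\theta/10}$. Lemma \ref{lem:ignite} yields
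\begin{equation}\label{patch}
q\le q_{t_n}\le\hat q<\theta\qquad\text{for }a=N^{3/2},\ 0.4N\le y\le0.6N .
\end{equation}

\medskip
{\it Step 5. The front accelerates.}
Let $\check q=q_{t_n}$. For $0\le a\le2N^{3/2}$ and $y\ge0.2N$, the estimates \eqref{k1}, \eqref{k3} and \eqref{fresh} give
\[
\Phi\le-\check q\zeta-(1-\check q)\big(\beta-\tfrac32\nu\big)+\gamma\check q^2u_\infty^2+C\omega+o(1).
\]
By \eqref{gain}, $\Phi\le-\beta-18\nu$ wherever $\check q\in[\theta,2\theta]$. That is, $\pi\ge\kappa^2N^{18}$ there. So Lemma \ref{lem:move} applies to $\check q$ at the speed $\kappa N^8$.

Starting from \eqref{patch}, we obtain $q\le\check q<\theta$ at $a=2N^{3/2}$, $y=N^9$. This point is disturbed. With $m=\lceil N^4\rceil$, it lies to the right of the line $\ell_{n+2m}$, whose local equation is $y=2mN+a$. Hence
\[
t_{n+2m}\ge t_n-2N^{3/2}/\kappa^2 .
\]
By the pigeonhole principle, some $n'\in[n+m,n+2m)$ is quick. We have proved that
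\begin{equation}\label{renew}
\text{there is a quick }n'\ge n+N^4\text{ with }t_{n'}\ge t_n-2N^{3/2}/\kappa^2 .
\end{equation}

\medskip
{\it Step 6. Iteration.}
For $1\le j\le J+1$, let $(P_j)$ be the statement that there is a disturbed point with
\[
x\ge N^{j+1},\qquad t\ge\hat t_j:=t^*-\frac\delta2-\frac{(j-1)\delta}{4J}.
\]
For small $\delta$, \eqref{burnt} gives $q<\theta$ at time $t^*-\delta/4$ on a fixed interval in $(R,\infty)$. Together with \eqref{slow}, this proves $(P_1)$.

Assume $(P_j)$ with $j\le J$, and use the lines with $\kappa=N^j$. Then $t_n\ge\hat t_j$ for all $n\le\kappa^2/2$. The whole time window has length at most $1$, so one of these indices is quick. Starting from it, apply \eqref{renew} successively $\lfloor\delta\kappa^2/(8JN^{3/2})\rfloor$ times. This uses a total time of at most $\delta/(4J)$. It produces a disturbed point with
\[
x\ge\Big\lfloor\frac{\delta\kappa^2}{8JN^{3/2}}\Big\rfloor\frac{N^5}{\kappa}\ge\kappa N^2
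\]
for small $\lambda$. This is $(P_{j+1})$.

By $(P_{J+1})$, there is a disturbed point with $t\ge t^*-3\delta/4$ and $x\ge Ne^{\bar\beta/(2\lambda)}$. Finally, use the lines with $\kappa=N$. Since $\bar\beta>2\alpha$, we have $t_n\ge t^*-3\delta/4$ for all $n\le x_\lambda+N+2$. Some $n\in[x_\lambda,x_\lambda+N+1]$ is therefore quick. By \eqref{patch}, $q<\theta$ on an interval of length $1/5$ within distance $CN$ of $x_\lambda$, at a time not earlier than $t^*-3\delta/4-o(1)$. One more application of \eqref{slow} gives $q(t^*-\delta,x_\lambda)<\theta$. As $\theta$ was arbitrarily small, the theorem is proved. \qed

\section{Proof of Lemma \ref{lem:key}}

Let $M_0=T\|\mathcal Lf\|_\infty$, and let $\hat u$ denote $u$ truncated at $\pm M_0$. For $K>0$, put
\[
\pi_K=K\wedge\exp\big(-(\Psi+\gamma\hat u^2)/\lambda\big)
\]
and consider
\[
\A u=\pi_K\hat u-\mathcal Lf,\qquad\A\Psi=-\pi_K(\lambda+\gamma\hat u^2)+F,
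\]
with zero terminal values. The right-hand sides are globally Lipschitz in $(u,\Psi,\partial_xu)$. The standard contraction argument for semilinear equations, together with the Schauder estimates \cite[Chapter IV]{lsu}, gives a unique solution in $C_b^{1,2}$ on $[0,T]$.

Since $\hat u$ is a nonnegative multiple of $u$, the Feynman--Kac formula gives
\[
|u(t,x)|\le\|u(s,\cdot)\|_\infty+(s-t)\|\mathcal Lf\|_\infty .
\]
Taking $s=T$ shows that $\hat u=u$. Next,
\[
\A(u^2)=|\sigma^T\partial_xu|^2+2\pi_Ku^2-2u\mathcal Lf .
\]
This proves the first bound in \eqref{energy}. The second follows from $|F|\le C(1+|\partial_xu|)$. The constants do not depend on $K$ or $\lambda$.

Because $\A\Psi\le F$, we obtain \eqref{k2}, and also $\Psi\ge-C$. Hence $\pi_K\le e^{C/\lambda}$, and the truncation is inactive for large $K$. Any solution of \eqref{sys} in $C_b^{1,2}$ solves the truncated system for large $K$, which proves uniqueness. Inequality \eqref{k1} is the Feynman--Kac formula for $u$.

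The second form of the equation for $\Psi$ gives
\[
\Psi(t,x)=\E_{t,x}\Big[\Gamma_s\Psi(s,X_s)+\int_t^s\Gamma_v\big(\lambda H(\pi)-F\big)dv\Big].
\]
Taking $s=T$ and using $H\le1$, we get $\Psi\le C$. The first form then gives $\lambda\E_{t,x}\int_t^T\pi\,dv\le C$.

By concavity, $H(\pi)\le\pi\log\delta+1/\delta$. Since $\int_t^s\Gamma_v\pi\,dv=1-\Gamma_s$, this yields \eqref{k3}. Finally, \eqref{k1} and the Cauchy--Schwarz inequality give
\[
u^2(t,x)\le\E_{t,x}[\Gamma_su^2(s,X_s)]+C\delta .
\]
Adding $\gamma$ times this inequality to \eqref{k3} proves the statement for $\Phi$. \qed

\end{document}
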